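# Full empirical likelihood for multisample clustered data: exact solution, inconsistency, and a half law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered samples linked by a density ratio model are analyzed by composite empirical likelihood, which treats cluster members as independent. We ask what the full empirical likelihood would give instead. We solve this maximization exactly, both for exchangeable clusters and for nonparametric random effects. In the first case, the geometric mean of logistic probabilities in the composite likelihood is replaced by a harmonic mean. On every data set without ties, the populations fitted by the full likelihood are at most as far apart in Jensen–Shannon divergence as those fitted by the composite likelihood. We find the limit of the estimator and a necessary and sufficient condition for its consistency. If the clusters have positive densities, it is consistent only when all the populations coincide, even though the model is correct. In large, weakly dependent clusters it recovers exactly half of every slope parameter. Wilks' theorem fails, and a quantile monitoring test can have type I error tending to one.

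**Short title:** *Full empirical likelihood*

## 1 Introduction

Observations often arrive in groups whose members resemble one another. When the marginal distribution is the target, a common strategy is to multiply the marginal likelihoods and correct the standard errors afterwards (Lindsay, 1988; Varin, Reid and Firth, 2011). Such a composite likelihood is usually seen as a compromise, which gives up some efficiency for simplicity and robustness.

Motivated by the monitoring of lumber strength, Chen, Li, Liu and Zidek (2016) apply this strategy to several samples of exchangeable clusters. They link the marginal distributions by the density ratio model (DRM) of Anderson (1979), and show that a composite empirical likelihood (CEL) gives consistent and asymptotically normal quantile estimators. Chen, Liu and Zidek (2020) use the CEL under rotating sampling plans. The corresponding theory for independent observations is in Qin and Zhang (1997), Keziou and Leoni-Aubin (2008), Chen and Liu (2013), and Cai, Chen and Zidek (2017).

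The model of Chen et al. (2016) also has a full empirical likelihood (EL), namely the product of the probabilities of the observed clusters. They write down its factors before turning to the CEL. They also remark, without details, that some multivariate versions of EL were less efficient in their experiments. What does the full EL estimate?

We show that it estimates the wrong distributions, and we identify them. The bias has a fixed direction: the fitted populations are too close together. It is present even when cluster members are independent, and restricting the dependence to random effects does not remove it. Here the composite likelihood is consistent and the correctly specified full likelihood is not.

Other nonparametric maximum likelihood estimators are known to be inconsistent, notably under bivariate censoring (van der Laan, 1996). Hjort and Varin (2026) note that a composite likelihood repairs the Neyman–Scott example. For bivariate laws with known or equal marginals, Bickel, Ritov and Wellner (1991) and Peng and Schick (2005) construct efficient estimators by partitions and by least squares. Grendár and Judge (2009) and Bergsma, Croon and van der Ark (2012) describe problems in which the EL is undefined or zero. In our problem the maximum exists, determines the marginals uniquely, and is found by maximizing a smooth concave function.

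We borrow three ideas. Our profile likelihood extends the dual likelihood of the DRM literature above. Our half law is related to the fact that the exponential loss of boosting is minimized at half the log odds (Friedman, Hastie and Tibshirani, 2000). Its constants solve a symmetric matrix scaling problem (Sinkhorn, 1964). We have not found the full EL for this model solved or analyzed elsewhere.

Section 2 gives the exact solution and its limits. Section 3 studies hypothesis tests, Section 4 evaluates the bias in two examples, and Section 5 concludes. All proofs are in the Supplementary Material, which follows Section 5.

## 2 Cluster models, density ratio model, and full empirical likelihood

We observe independent clusters of size $d\ge2$,
$$\mathbf y_{kj}=(y_{kj1},\dots,y_{kjd}),\qquad k=0,\dots,m,\quad j=1,\dots,n_k .$$
Put $n=\sum_k n_k$ and $\rho_k=n_k/n$. Clusters in sample $k$ have an exchangeable distribution $F_k$ with marginal $G_k$. The DRM states that
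$$dG_k(y)=\exp\{\theta_k^\tau \mathbf q(y)\}\,dG_0(y),\qquad \theta_0=0,\tag{1}$$
with $G_0$ unspecified. We write $\mathbf q=(1,\mathbf t^\tau)^\tau$ and $\theta_k=(a_k,\beta_k^\tau)^\tau$, and call $\beta_k$ the slope.

Three nested classes of cluster distributions are natural:

- $\mathcal I$, the product laws $P^{\otimes d}$;
- $\mathcal R$, the nonparametric random effects laws $\int P^{\otimes d}\,d\Pi(P)$;
- $\mathcal E$, all exchangeable laws.

For a class $\mathcal C$, we maximize
$$L(F_0,\dots,F_m)=\prod_{k,j}F_k(\{\mathbf y_{kj}\})\tag{2}$$
over all $F_k\in\mathcal C$ whose marginals satisfy (1) for some $G_0$ and $\theta$. The class $\mathcal I$ gives the CEL. We call (2) the *full EL* when $\mathcal C$ is $\mathcal R$ or $\mathcal E$.

We do not restrict the supports. If each $F_k$ were confined to rearrangements of the observed clusters, its marginal would be uniform within each cluster. Then (1) would force $\theta_k^\tau\mathbf q$ to be constant on every cluster.

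Define
$$h(y;\theta)=\sum_r\rho_r e^{\theta_r^\tau\mathbf q(y)},\qquad h_k(y;\theta)=\frac{\rho_ke^{\theta_k^\tau\mathbf q(y)}}{h(y;\theta)},\qquad u_k(y;\theta)=\log\frac{\rho_k}{h_k(y;\theta)} .$$
Under (1), the pooled distribution $\bar G=\sum_k\rho_kG_k$ satisfies $d\bar G=e^{u_k}dG_k$. For a cluster $\mathbf y$, let $\mathbf u_k(\mathbf y;\theta)$ be the vector with entries $u_k(y_l;\theta)$.

For a probability vector $\pi$ of length $d$, let
$$\Omega_{\mathcal E}(\pi)=\sum_l\pi_l\log(d\pi_l),\qquad 
\Omega_{\mathcal R}(\pi)=\Omega_{\mathcal E}(\pi)+\sum_l(1-\pi_l)\log\frac{d(1-\pi_l)}{d-1}.$$
For $x\in\mathbb R^d$, set
$$\Lambda_{\mathcal C}(x)=\max_\pi\{\pi^\tau x-\Omega_{\mathcal C}(\pi)\}.$$
The maximum is attained at
$$\pi^{\mathcal E}_l(x)=\frac{e^{x_l}}{\sum_ie^{x_i}},\qquad \pi^{\mathcal R}_l(x)=\frac{e^{x_l}}{e^{x_l}+s},$$
where $s>0$ is the unique number that makes the $\pi_l^{\mathcal R}$ sum to one. In particular, $\Lambda_{\mathcal E}(x)=\log(d^{-1}\sum_le^{x_l})$. For the class $\mathcal I$, put $\Lambda_{\mathcal I}(x)=\bar x=d^{-1}\sum_lx_l$, $\pi_l^{\mathcal I}=1/d$ and $\Omega_{\mathcal I}=0$. Finally, let
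$$\ell_{\mathcal C}(\theta)=-\sum_{k,j}\Lambda_{\mathcal C}\{\mathbf u_k(\mathbf y_{kj};\theta)\}.\tag{3}$$
The function $d\,\ell_{\mathcal I}$ is the dual log CEL of Chen et al. (2016).

**Theorem 1.** *Suppose that the $nd$ observations are distinct, the vectors $\mathbf q(y_{kjl})$ span the whole space, and $\ell_{\mathcal I}$ attains its maximum. Let $\mathcal C$ be $\mathcal R$ or $\mathcal E$. Then $\ell_{\mathcal C}$ is strictly concave and has a maximizer $\hat\theta^{\mathcal C}$. The full EL attains its maximum, and*
$$\max\log L=\ell_{\mathcal C}(\hat\theta^{\mathcal C})-n\log(nb_{\mathcal C}),\qquad b_{\mathcal R}=d^d,\quad b_{\mathcal E}=d!\,.$$
*Every maximizer has DRM parameter $\hat\theta^{\mathcal C}$ and marginals*
$$\hat G^{\mathcal C}_r(y)=\frac1n\sum_{k,j,l}\pi^{\mathcal C}_l\{\mathbf u_k(\mathbf y_{kj};\hat\theta^{\mathcal C})\}\,e^{-u_r(y_{kjl};\hat\theta^{\mathcal C})}\,\mathbb 1(y_{kjl}\le y).\tag{4}$$

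With $\mathcal C=\mathcal I$, formula (4) is the CEL estimator. The two extreme criteria are
$$\ell_{\mathcal I}=\sum_{k,j}\log\Big\{\prod_l\frac{h_k(y_{kjl};\theta)}{\rho_k}\Big\}^{1/d},\qquad
\ell_{\mathcal E}=\sum_{k,j}\log\Big\{\frac1d\sum_l\frac{\rho_k}{h_k(y_{kjl};\theta)}\Big\}^{-1}.$$
Thus the full EL replaces a geometric mean by a harmonic mean. Within each cluster, it gives the most weight to the members that are least typical of their own population.

To measure the effect of this weighting, we use the Jensen–Shannon divergence
$$J(G_0,\dots,G_m)=\sum_k\rho_k\int\log\frac{dG_k}{d\bar G}\,dG_k .$$
This is the mutual information between one observation and its population label.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$J(\hat G^{\mathcal C}_0,\dots,\hat G^{\mathcal C}_m)\le J(\hat G^{\mathcal I}_0,\dots,\hat G^{\mathcal I}_m).$$
*Equality holds if and only if, for every $k$ and $j$, the value $h_k(y_{kjl};\hat\theta^{\mathcal I})$ does not depend on $l$. In that case the two fits coincide.*

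Theorem 2 is deterministic, and does not assume that the DRM is correct.

### 2.1 Asymptotic properties of the full EL estimate

We write $\mathbf Y=(Y_1,\dots,Y_d)$ for a generic cluster and $\mathbb E_k$ for expectation under $F_k$. We use the following conditions.

**C1.** The proportions $\rho_k>0$ are fixed.

**C2.** Each $F_k$ is exchangeable, has a continuous marginal, and gives probability zero to $\{Y_1=Y_2\}$.

**C3.** The DRM holds at $\theta^*$. The integral $\int e^{v^\tau\mathbf q}\,dG_0$ is finite for $v$ in a neighborhood of each of $\theta_0^*=0,\theta_1^*,\dots,\theta_m^*$.

**C4.** No nonzero linear combination of the components of $\mathbf q$ vanishes $G_0$-almost surely.

**Theorem 3.** *Assume C1–C4, fix $d\ge2$, and let $\mathcal C$ be $\mathcal R$ or $\mathcal E$.*

*(a) As $n\to\infty$, $\hat\theta^{\mathcal C}$ converges in probability to the unique minimizer $\theta^\dagger$ of $\sum_k\rho_k\mathbb E_k\Lambda_{\mathcal C}\{\mathbf u_k(\mathbf Y;\theta)\}$. Moreover, $\hat G_r^{\mathcal C}$ converges uniformly, in probability, to the distribution function*
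$$G_r^\dagger(y)=\sum_k\rho_k\,\mathbb E_k\sum_l\pi_l^{\mathcal C}\{\mathbf u_k(\mathbf Y;\theta^\dagger)\}\,e^{-u_r(Y_l;\theta^\dagger)}\,\mathbb 1(Y_l\le y).$$

*(b) We have $J(G_0^\dagger,\dots,G_m^\dagger)\le J(G_0,\dots,G_m)$. Equality holds if and only if $G_r^\dagger=G_r$ for all $r$, and this holds if and only if*
$$h_k(Y_1;\theta^*)=h_k(Y_2;\theta^*)\quad F_k\text{-almost surely, for every }k.\tag{5}$$

*(c) Suppose that, for each $k$, $G_k\times G_k$ is absolutely continuous with respect to the law of $(Y_1,Y_2)$ under $F_k$. Then $(\hat G_0^{\mathcal C},\dots,\hat G_m^{\mathcal C})$ is consistent if and only if $G_0=\dots=G_m$.*

Part (c) covers independent members, as well as the normal and gamma random effects models simulated by Chen et al. (2016).

### 2.2 The half law

Let $g_k$ be the density of $G_k$ with respect to a common dominating measure, and let $B_{kr}=\int\sqrt{g_kg_r}$. The equations
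$$c_r\sum_k\rho_kc_kB_{kr}=1,\qquad r=0,\dots,m,\tag{6}$$
have a unique positive solution, as we verify in the proof of the next theorem. Let $G_r^\infty$ be the distribution with density
$$g_r^\infty=c_r\sqrt{g_r}\,\sum_k\rho_kc_k\sqrt{g_k}.\tag{7}$$

**Theorem 4.** *Assume C1–C4, and let $\mathcal C$ be $\mathcal R$ or $\mathcal E$. Let $d\to\infty$ with the marginals $G_k$ fixed, and let $n$ depend on $d$ in any way. Suppose that the law of $(Y_1,Y_2)$ under $F_k$ converges weakly to $G_k\times G_k$ for each $k$. Then, in probability,*
$$\hat\beta_r^{\mathcal C}\to\tfrac12\beta_r^*,\qquad \sup_y|\hat G_r^{\mathcal C}(y)-G_r^\infty(y)|\to0,\qquad r=0,\dots,m .$$
*The limits in Theorem 3 converge to the same values as $d\to\infty$.*

The factor $1/2$ does not depend on the basis, the baseline distribution, the number of samples or their proportions. By (7), each fitted population is a mixture of the true one and its normalized geometric means with the others.

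For a scalar slope we also have bounds at every cluster size.

**Theorem 5.** *Assume C1–C4 with $m=1$, a scalar $t$, $\beta_1^*\neq0$ and $\mathcal C=\mathcal E$. Let $T_l=t(Y_l)$. Suppose that, under both $F_0$ and $F_1$, the conditional law of $(T_2,\dots,T_d)$ given $T_1=z$ is stochastically nondecreasing in $z$. Then $\beta_1^\dagger/\beta_1^*>1/2$. If the cluster members are independent, then*
$$\tfrac12<\beta_1^\dagger/\beta_1^*<1\qquad\text{for every } d\ge2 .$$

By Theorem 4, the constant $1/2$ cannot be improved.

## 3 Hypothesis tests

### 3.1 Homogeneity tests

When the populations coincide, the full EL is consistent but is still not a regular likelihood. Suppose that $F_0=\dots=F_m$. Define the total, between-cluster and within-cluster variances
$$\Sigma=\operatorname{Var}\{\mathbf t(Y_1)\},\qquad\Sigma_B=\operatorname{Var}\Big\{d^{-1}\sum_l\mathbf t(Y_l)\Big\},\qquad\Sigma_W=\Sigma-\Sigma_B .$$
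Put $\kappa_{\mathcal R}=1-1/d$ and $\kappa_{\mathcal E}=1$.

**Theorem 6.** *Assume C1–C4 and $F_0=\dots=F_m$. Fix $d\ge 2$, let $n\to\infty$, and let $\mathcal C$ be $\mathcal R$ or $\mathcal E$. Then*
$$\hat\beta_r^{\mathcal C}=(\Sigma+\kappa_{\mathcal C}\Sigma_W)^{-1}\Sigma\,\hat\beta_r^{\mathcal I}+o_p(n^{-1/2}).\tag{8}$$
*Twice the full log EL ratio for the hypothesis $G_0=\dots=G_m$ equals $2\ell_{\mathcal C}(\hat\theta^{\mathcal C})$, and it converges in distribution to $\sum_i\lambda_i\chi^2_{m,i}$. Here the $\chi^2_{m,i}$ are independent chi-square variables with $m$ degrees of freedom, and the $\lambda_i\in[0,1]$ are the eigenvalues of $(\Sigma+\kappa_{\mathcal C}\Sigma_W)^{-1}\Sigma_B$.*

Relation (8) carries over to contiguous alternatives. Locally, the full EL is therefore a ridge version of the CEL, with a penalty that does not fade as $n$ grows.

The usual chi-square calibration is asymptotically conservative. For independent members and $\mathcal C=\mathcal E$, every $\lambda_i$ equals $1/(2d-1)$.

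### 3.2 Monitoring tests

Let $\xi_r$ and $\hat\xi_r$ be the $\alpha$-quantiles of $G_r$ and $\hat G_r^{\mathcal C}$. A monitoring test examines $H_0:\xi_0-\xi_1\le0$. Since the full EL pulls the populations together, one might expect it to be conservative here too. The next theorem shows otherwise.

**Theorem 7.** *Let $m=1$, $\rho_0=\rho_1$, $\mathbf q(y)=(1,y,y^2)^\tau$ and $0<\alpha<1/2$. Let $G_0$ and $G_1$ be normal with standard deviations $\sigma_0<\sigma_1$ and with $\xi_0=\xi_1$. Let the cluster members be independent, and let $\mathcal C$ be $\mathcal R$ or $\mathcal E$. For every sufficiently large fixed $d$, the contrast $\hat\xi_0-\hat\xi_1$ converges in probability to a positive constant as $n\to\infty$.*

Consequently, a test that rejects when $\hat\xi_0-\hat\xi_1$ exceeds a critical value of order $o_p(1)$ has type I error tending to one.

## 4 Illustrative examples

For two samples of equal size, put $B=B_{01}$, and let $G_{1/2}$ have density $\sqrt{g_0g_1}/B$. Then (6) and (7) give
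$$G_r^\infty=\frac{G_r+B\,G_{1/2}}{1+B},\qquad r=0,1.\tag{9}$$
If $G_0=N(0,1)$ and $G_1=N(\delta,1)$, then $B=e^{-\delta^2/8}$ and $G_{1/2}=N(\delta/2,1)$. The limiting difference of the fitted means is $\delta/(1+e^{-\delta^2/8})$, which is $0.53$ when $\delta=1$.

Next, let $t$ be scalar with intracluster correlation $\varrho$. The factor in (8) is
$$\{1+\kappa_{\mathcal C}(1-1/d)(1-\varrho)\}^{-1}.$$
The lumber data of Chen et al. (2016) have $d\approx10$, and their variance components correspond to correlations between $0.06$ and $0.10$. With $d=10$ and $\varrho=0.08$, the factor is $0.55$ for $\mathcal E$ and $0.57$ for $\mathcal R$. The local shrinkage is thus close to one half at a cluster size used in practice.

## 5 Summary and discussion

We have solved the full EL problem for clustered samples under a DRM. The estimator is easy to compute, but it understates the divergence between the populations unless (5) holds. In large, weakly dependent clusters it halves the slopes. The CEL is consistent under the same conditions, so the case for it rests on more than convenience.

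Our results require distinct observations. On a fixed finite support, (2) is a multinomial likelihood, and we have not studied the transition produced by rounding. Theorem 3 gives the direction of the bias in $J$ under arbitrary dependence. We do not claim that each individual slope is attenuated in that generality.

## Supplementary Material

We use the convexity lemma (Andersen and Gill, 1982, Appendix II) in the following form. Suppose random concave functions converge pointwise in probability, on an open convex set, to a finite function with a unique maximizer there. Then the convergence is uniform on compact subsets. Moreover, maximizers exist with probability tending to one, and they converge in probability to the maximizer of the limit.

### S.1 Two lemmas

**Lemma 1.** *Let $\mathcal C$ be $\mathcal R$ or $\mathcal E$.*

*(a) The function $\Lambda_{\mathcal C}$ is smooth and convex, with gradient $\pi=\pi^{\mathcal C}(x)$. Its Hessian is $\operatorname{diag}(w)-ww^\tau/\sum_lw_l$, where $w_l=\pi_l$ for $\mathcal E$ and $w_l=\pi_l(1-\pi_l)$ for $\mathcal R$. Also $\bar x\le\Lambda_{\mathcal C}(x)\le\max_lx_l$, and the first inequality is strict unless $x$ is constant.*

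*(b) We have $0\le\Lambda_{\mathcal E}-\Lambda_{\mathcal R}\le\max_l\pi_l^{\mathcal E}$ and $\|\pi^{\mathcal R}-\pi^{\mathcal E}\|_1^2\le2\max_l\pi_l^{\mathcal E}$.*

*(c) Let $\mathbf y$ have distinct entries, and let $F\in\mathcal C$ have marginal $G$. For every $x\in\mathbb R^d$,*
$$\sum_le^{x_l}G(\{y_l\})\ \ge\ b_{\mathcal C}\,e^{\Lambda_{\mathcal C}(x)}F(\{\mathbf y\}).\tag{10}$$
*Equality implies that $G(\{y_l\})$ is proportional to $\pi_l^{\mathcal C}(x)e^{-x_l}$. Equality holds for a law $F^{\mathbf y,x}\in\mathcal C$ whose marginal is concentrated on the entries of $\mathbf y$.*

*Proof.* (a) Both functions $\Omega_{\mathcal C}$ are strictly convex and nonnegative, and they vanish only at the uniform vector. The Lagrange conditions give the stated maximizers. These are smooth in $x$, and differentiation gives the gradient and Hessian. The uniform vector has objective value $\bar x$, and it is the maximizer only when $x$ is constant. The upper bound follows from $\Omega_{\mathcal C}\ge0$.

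(b) Write $\mathrm{KL}$ for Kullback–Leibler divergence, and put $p_l=(1-\pi_l)/(d-1)$. The difference $\Omega_{\mathcal R}(\pi)-\Omega_{\mathcal E}(\pi)$ is $d-1$ times the KL divergence of $p$ from the uniform vector. Bounding this by the chi-square divergence gives
$$0\le\Omega_{\mathcal R}(\pi)-\Omega_{\mathcal E}(\pi)\le\frac d{d-1}\Big(\sum_l\pi_l^2-\frac1d\Big)\le\sum_l\pi_l^2\le\max_l\pi_l .$$
Taking $\pi=\pi^{\mathcal E}$ proves the first claim. The second follows from Pinsker's inequality and
$$\mathrm{KL}(\pi^{\mathcal R}\,\|\,\pi^{\mathcal E})=\Lambda_{\mathcal E}-\{x^\tau\pi^{\mathcal R}-\Omega_{\mathcal E}(\pi^{\mathcal R})\}\le\Lambda_{\mathcal E}-\Lambda_{\mathcal R}.$$

(c) First let $\mathcal C=\mathcal E$. There are $(d-1)!$ rearrangements of $\mathbf y$ that begin with $y_l$, so $G(\{y_l\})\ge(d-1)!\,F(\{\mathbf y\})$. This gives (10). Equality forces the $G(\{y_l\})$ to be equal, and $\pi_l^{\mathcal E}e^{-x_l}$ is indeed constant in $l$. The uniform law on the rearrangements of $\mathbf y$ attains equality.

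Now let $\mathcal C=\mathcal R$. Put $\pi=\pi^{\mathcal R}(x)$ and $p_l^\circ=(1-\pi_l)/(d-1)$. Then $p^\circ$ is a probability vector proportional to $(\pi_le^{-x_l})_l$. For any positive probability vector $p$, the inequalities of Jensen and Gibbs give
$$\begin{aligned}
\log\sum_lp_le^{x_l}-\sum_l\log(dp_l)&\ge\pi^\tau x-\sum_l\pi_l\log\pi_l-\sum_l(1-\pi_l)\log p_l-d\log d\\
&\ge\pi^\tau x-\sum_l\pi_l\log\pi_l-\sum_l(1-\pi_l)\log p^\circ_l-d\log d\\
&=\Lambda_{\mathcal R}(x).
\end{aligned}$$
Both steps are equalities when $p=p^\circ$, and the second is strict otherwise.

Let $P$ be any distribution, with $P_l=P(\{y_l\})$ and $z=\sum_lP_l\le1$. If all $P_l>0$, take $p_l=P_l/z$ to obtain
$$\sum_le^{x_l}P_l\ \ge\ z^{1-d}d^de^{\Lambda_{\mathcal R}(x)}\prod_lP_l\ \ge\ d^de^{\Lambda_{\mathcal R}(x)}\prod_lP_l .$$
The inequality between the outer terms is trivial if some $P_l=0$. It is an equality exactly when $z=0$ or $(P_l)_l=p^\circ$. Integrating over $\Pi$ proves (10) and the statement about equality. The $d$-fold product of $\sum_lp_l^\circ\delta_{y_l}$ attains equality. ∎

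The next lemma treats the sample and the population together. Let $Q_0,\dots,Q_m$ be distributions on $\mathbb R^d$ under which $\max_l\|\mathbf q(y_l)\|$ is integrable, and put
$$M_{\mathcal C}(\theta)=-\sum_k\rho_k\int\Lambda_{\mathcal C}\{\mathbf u_k(\mathbf y;\theta)\}\,dQ_k(\mathbf y).$$
This is finite, because $|u_k|\le\max_r|(\theta_r-\theta_k)^\tau\mathbf q|$. Given $\theta$, define the measures
$$\tilde G_k(A)=\int\sum_l\pi^{\mathcal C}_l\{\mathbf u_k(\mathbf y;\theta)\}\mathbb 1(y_l\in A)\,dQ_k,\qquad H=\sum_k\rho_k\tilde G_k,\qquad dG_r^{\mathcal C}=e^{-u_r}\,dH .$$
We have $\partial u_k/\partial\theta_r=(h_r-\delta_{rk})\mathbf q$ and $h_r=\rho_re^{-u_r}$. Dominated convergence therefore gives
$$\frac{\partial M_{\mathcal C}}{\partial\theta_r}=\rho_r\Big(\int\mathbf q\,d\tilde G_r-\int\mathbf q\,dG_r^{\mathcal C}\Big),\qquad r=1,\dots,m.\tag{11}$$

**Lemma 2.** *Suppose that no nonzero $v$ satisfies $v^\tau\mathbf q(y_l)=0$ for all $l$, almost surely under every $Q_k$. Suppose also that $M_{\mathcal I}$ attains its maximum.*

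*(a) For each of the three classes, $M_{\mathcal C}$ is strictly concave and has a maximizer $\theta^{\mathcal C}$.*

*(b) At $\theta^{\mathcal C}$, the $G_r^{\mathcal C}$ are probability distributions. They satisfy (1) with parameter $\theta^{\mathcal C}$, and their pooled distribution is $H$.*

*(c) For $\mathcal C=\mathcal R$ or $\mathcal E$, these distributions satisfy $J(G^{\mathcal C})\le J(G^{\mathcal I})$. Equality holds if and only if $\mathbf u_k(\mathbf y;\theta^{\mathcal I})$ has equal entries $Q_k$-almost surely for every $k$. In that case $G^{\mathcal C}=G^{\mathcal I}$.*

*Proof.* (a) Consider a line with direction $(v_1,\dots,v_m)\ne0$, and put $v_0=0$. Along this line, the second derivative of $u_k(y;\cdot)$ is the variance of $v_r^\tau\mathbf q(y)$ when $r$ has probabilities $h_r(y;\theta)$. It is positive unless all the $v_r^\tau\mathbf q(y)$ vanish. Since $\Lambda_{\mathcal C}$ is convex and strictly increasing in each argument, $M_{\mathcal C}$ is strictly concave.

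A strictly concave function that attains its maximum tends to $-\infty$ at infinity. This applies to $M_{\mathcal I}$, and $M_{\mathcal C}\le M_{\mathcal I}$. Hence $M_{\mathcal C}$ has a maximizer.

(b) Since $\sum_rh_r=1$, we have $\sum_r\rho_rG_r^{\mathcal C}=H=\sum_r\rho_r\tilde G_r$. With (11), this gives
$$\int\mathbf q\,dG_r^{\mathcal C}=\int\mathbf q\,d\tilde G_r,\qquad r=0,\dots,m.\tag{12}$$
The first component of (12) says that $G_r^{\mathcal C}$ has mass one. The DRM follows from $u_0-u_r=\theta_r^\tau\mathbf q$.

(c) Write $u_k=\log h-\theta_k^\tau\mathbf q$. The common term $\log h$ has the same integral under $\sum_k\rho_kG_k^{\mathcal C}$ and $\sum_k\rho_k\tilde G_k$. The other term is handled by (12). Therefore
$$J(G^{\mathcal C})=-\sum_k\rho_k\int u_k\,dG_k^{\mathcal C}=-\sum_k\rho_k\int u_k\,d\tilde G_k .$$
Since $x^\tau\pi^{\mathcal C}(x)=\Lambda_{\mathcal C}(x)+\Omega_{\mathcal C}\{\pi^{\mathcal C}(x)\}$, it follows that
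$$J(G^{\mathcal C})=M_{\mathcal C}(\theta^{\mathcal C})-\sum_k\rho_k\int\Omega_{\mathcal C}\big[\pi^{\mathcal C}\{\mathbf u_k(\mathbf y;\theta^{\mathcal C})\}\big]\,dQ_k .$$
This identity also holds for $\mathcal I$, where the last term is zero. Consequently,
$$J(G^{\mathcal C})\le M_{\mathcal C}(\theta^{\mathcal C})\le M_{\mathcal I}(\theta^{\mathcal C})\le M_{\mathcal I}(\theta^{\mathcal I})=J(G^{\mathcal I}).$$
Equality in the third inequality forces $\theta^{\mathcal C}=\theta^{\mathcal I}$. By Lemma 1(a), equality in the second then forces the entries of $\mathbf u_k$ to be equal.

Conversely, suppose the entries are equal at $\theta^{\mathcal I}$. Then $M_{\mathcal C}(\theta^{\mathcal I})=\max M_{\mathcal I}\ge\max M_{\mathcal C}$, so $\theta^{\mathcal C}=\theta^{\mathcal I}$. The weights are uniform, and $G^{\mathcal C}=G^{\mathcal I}$. ∎

### S.2 Proofs of Theorems 1 and 2

Apply Lemma 2 with $Q_k$ the empirical law of the clusters in sample $k$. Then $M_{\mathcal C}=\ell_{\mathcal C}/n$, and $G_r^{\mathcal C}$ is given by (4). This proves the claims about $\ell_{\mathcal C}$, and it proves Theorem 2. It remains to show that (4) solves the maximization of (2).

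Let $\mathcal Y_{kj}$ be the set of entries of $\mathbf y_{kj}$. These $n$ sets are disjoint. Take any admissible $(F_0,\dots,F_m)$ with DRM parameter $\theta$, and put $x_{kj}=\mathbf u_k(\mathbf y_{kj};\theta)$. Because $d\bar G=e^{u_k}dG_k$, inequality (10) reads
$$\bar G(\mathcal Y_{kj})\ge b_{\mathcal C}\,e^{\Lambda_{\mathcal C}(x_{kj})}F_k(\{\mathbf y_{kj}\}).$$
The left sides sum to at most one, so their product is at most $n^{-n}$. Hence
$$\log L\le\ell_{\mathcal C}(\theta)-n\log(nb_{\mathcal C})\le\ell_{\mathcal C}(\hat\theta^{\mathcal C})-n\log(nb_{\mathcal C}).\tag{13}$$
Equality throughout requires $\theta=\hat\theta^{\mathcal C}$, $\bar G(\mathcal Y_{kj})=1/n$, and equality in each use of (10). Lemma 1(c) then gives $\bar G(\{y_{kjl}\})=\pi_l^{\mathcal C}(x_{kj})/n$. These masses sum to one, so the marginals are given by (4).

To attain the bound, take $\theta=\hat\theta^{\mathcal C}$, write $\hat G_k$ for (4), and set
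$$\hat F_k=\sum_j\hat G_k(\mathcal Y_{kj})\,F^{\mathbf y_{kj},x_{kj}}+\sum_{r\ne k}\sum_j\hat G_k(\mathcal Y_{rj})\,\{\hat G_k(\cdot\mid\mathcal Y_{rj})\}^{\otimes d}.$$
This law belongs to $\mathcal C$, because $\mathcal C$ is convex and contains $\mathcal I$. On $\mathcal Y_{kj}$, the masses of $\hat G_k$ are proportional to $\pi_l^{\mathcal C}(x_{kj})e^{-x_{kjl}}$. Hence $\hat F_k$ has marginal $\hat G_k$, and the DRM holds by Lemma 2(b).

Only the component $F^{\mathbf y_{kj},x_{kj}}$ of $\hat F_k$ charges $\mathcal Y_{kj}$, so equality holds in (10). The pooled mass of each $\mathcal Y_{kj}$ is $1/n$. Thus equality holds in (13). ∎

### S.3 Proof of Theorem 3

Take $Q_k=F_k$ in Lemma 2. Condition C4 gives its first assumption. For $\mathcal C=\mathcal I$ and $\theta=\theta^*$, we have $\tilde G_r=G_r=G_r^{\mathcal I}$. By (11) and concavity, $\theta^*$ maximizes $M_{\mathcal I}$. Lemma 2 thus applies with $\theta^{\mathcal I}=\theta^*$, $\theta^{\mathcal C}=\theta^\dagger$ and $G^{\mathcal C}=G^\dagger$. This proves part (b).

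The law of large numbers gives $\ell_{\mathcal C}/n\to M_{\mathcal C}$ pointwise for all three classes. By C2, C4 and the convexity lemma, the assumptions of Theorem 1 hold with probability tending to one, and $\hat\theta^{\mathcal C}\to\theta^\dagger$.

The contribution of one cluster to (4), regarded as a function of $\theta$, is continuous and bounded by $1/\rho_r$. Its oscillation over a ball around $\theta^\dagger$ therefore has expectation tending to zero with the radius. The law of large numbers gives $\hat G_r^{\mathcal C}(y)\to G_r^\dagger(y)$ in probability for each $y$. The limit is a continuous distribution function, so the convergence is uniform. This proves (a).

Under the assumption in (c), condition (5) makes $h_k(\cdot;\theta^*)$ constant $G_k$-almost surely. Since $G_k$ and $\bar G$ are equivalent and $dG_k/d\bar G=h_k/\rho_k$, this means that $G_k=\bar G$. Conversely, equal marginals imply (5). ∎

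### S.4 Proof of Theorem 4

*Step 1: the scaling equations.* Consider the function
$$z\mapsto\tfrac12\sum_{k,r}\rho_k\rho_rB_{kr}e^{z_k+z_r}-\sum_k\rho_kz_k .$$
It is strictly convex and tends to infinity with $\|z\|$, because $B_{kk}=1$ and $B_{kr}\ge0$. Its stationarity equations are (6) with $c_k=e^{z_k}$. Hence (6) has exactly one positive solution.

*Step 2: the limiting criterion.* Define
$$S_k(\theta)=\int e^{u_k}\,dG_k=\sum_r\rho_r\int e^{(\theta_r-\theta_k+\theta_k^*)^\tau\mathbf q}\,dG_0,\qquad M_\infty=-\sum_k\rho_k\log S_k .$$
Let $\theta_k^\infty$ be $\theta_k^*/2$ with $\log(c_k/c_0)$ added to its first component. At $\theta^\infty$, the coefficient of $\mathbf q$ in the last integral is $(\theta_r^*+\theta_k^*)/2$, apart from its first component. By C3 and Hölder's inequality, each $S_k$ is finite on a cube around $\theta^\infty$. There $M_\infty$ is smooth. It is strictly concave by Hölder's inequality, C4, and the strict convexity of $u_k$ noted in Lemma 2(a).

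Put $\phi=\sum_r\rho_rc_r\sqrt{g_r}$. At $\theta^\infty$, we have
$$e^{u_k}=\frac{\phi}{c_k\sqrt{g_k}},\qquad S_k=c_k^{-2},\qquad \frac{e^{u_k}g_k}{S_k}=g_k^\infty,\qquad\sum_k\rho_kg_k^\infty=\phi^2,\qquad e^{-u_r}\phi^2=g_r^\infty,\tag{14}$$
where the second identity uses (6). It follows that
$$\frac{\partial M_\infty}{\partial\theta_r}(\theta^\infty)=\rho_r\int\mathbf q\,g_r^\infty-\rho_r\int\mathbf q\,e^{-u_r}\phi^2=0 .$$
Thus $\theta^\infty$ is the unique maximizer of $M_\infty$ on the cube.

*Step 3: convergence of the slopes.* For $\psi\in L^1(G_k)$, we have, as $d\to\infty$,
$$\mathbb E_k\Big|\frac1d\sum_l\psi(Y_l)-\int\psi\,dG_k\Big|\to0,\qquad\frac1d\,\mathbb E_k\max_l|\psi(Y_l)|\to0.\tag{15}$$
For bounded continuous $\psi$, the first limit follows by computing the variance. The general case follows by approximation in $L^1(G_k)$. The second limit follows by truncation.

In particular, C4 and the convexity lemma applied to $\ell_{\mathcal I}/n$ show that Theorem 1 applies with probability tending to one.

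Since $e^{u_k}$ is convex in $\theta$, it is bounded on the cube by the sum $U_k(y)$ of its values at the vertices, and $U_k\in L^1(G_k)$. Also $e^{u_k}\ge\rho_k$. By (15), $\Lambda_{\mathcal E}\{\mathbf u_k(\mathbf Y;\theta)\}\to\log S_k(\theta)$ in $L^1$. Moreover,
$$\sup_\theta\max_l\pi_l^{\mathcal E}\{\mathbf u_k(\mathbf Y;\theta)\}\le\frac{\max_lU_k(Y_l)}{d\rho_k}\to0\quad\text{in }L^1,\tag{16}$$
where the supremum is over the cube. Lemma 1(b) shows that $\Lambda_{\mathcal R}$ has the same limit as $\Lambda_{\mathcal E}$.

Averaging over clusters preserves convergence in $L^1$, whatever the value of $n$. Hence $\ell_{\mathcal C}/n\to M_\infty$ pointwise on the cube. The convexity lemma gives $\hat\theta^{\mathcal C}\to\theta^\infty$.

*Step 4: convergence of the distributions.* For $\mathcal E$, the contribution of a cluster from sample $k$ to (4) is
$$\frac{d^{-1}\sum_le^{u_k(Y_l;\theta)-u_r(Y_l;\theta)}\mathbb 1(Y_l\le y)}{d^{-1}\sum_le^{u_k(Y_l;\theta)}} .$$
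This ratio is at most $1/\rho_r$, and its denominator is at least $\rho_k$. Its oscillation over a small cube around $\theta^\infty$ is therefore at most a constant times the cluster average of the oscillations of $e^{u_k-u_r}$ and $e^{u_k}$. The expectation of this bound does not depend on $d$. It tends to zero with the size of the cube, by dominated convergence.

At $\theta^\infty$, (14) and (15) show that the ratio converges in $L^1$ to $\int_{-\infty}^ye^{-u_r}dG_k^\infty$. Summing with weights $\rho_k$ gives $G_r^\infty(y)$, by (14). Lemma 1(b) and (16) give the same limit for $\mathcal R$. The convergence is uniform in $y$ because $G_r^\infty$ is continuous.

Finally, for each $d$ choose $n$ so large that the estimators are within $1/d$ of their limits in Theorem 3 with probability at least $1/2$. Applying the result just proved along this sequence gives the last assertion. ∎

### S.5 Proof of Theorem 5

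We omit the subscript $1$ from the parameters. Replacing $t$ by $-t$ if necessary, we may assume $\beta^*>0$. Take $Q_k=F_k$. At $\theta=0$, the gradient of $M_{\mathcal E}$ has intercept component zero and slope component $\rho_0\rho_1(\mathbb E_1T_1-\mathbb E_0T_1)>0$. Concavity implies $\beta^\dagger>0$.

Write $f(z)=a^\dagger+\beta^\dagger z$ and $f^*(z)=a^*+\beta^*z$, and define
$$A_0(z)=\mathbb E_0\Big[\Big\{\rho_0+\frac{\rho_1}d\sum_le^{f(T_l)}\Big\}^{-1}\,\Big|\,T_1=z\Big],$$
$$A_1(z)=\mathbb E_1\Big[\Big\{\rho_1+\frac{\rho_0}d\sum_le^{-f(T_l)}\Big\}^{-1}\,\Big|\,T_1=z\Big].$$
By exchangeability and (1), the stationarity equations say that
$$\mathbb E_0\big[\psi(T_1)\,\{e^{f}A_0-e^{f^*-f}A_1\}(T_1)\big]=0\quad\text{for every affine }\psi.\tag{17}$$
The expression in braces has the sign of
$$D=2f-f^*+\log A_0-\log A_1 .$$

The function $D$ cannot be strictly monotone. If it were, (17) with $\psi=1$ would give a point $z_0$ at which it changes sign. For $\psi(z)=z-z_0$, the integrand in (17) would then have one sign and vanish only at $z_0$. This is impossible, because $T_1$ is nondegenerate.

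Under the stochastic monotonicity assumption, $A_0$ is strictly decreasing and $A_1$ is strictly increasing. If $\beta^\dagger\le\beta^*/2$, then $D$ is strictly decreasing. Hence $\beta^\dagger>\beta^*/2$.

For independent members, $A_0(z)=\mathbb E\{V+\rho_1e^{f(z)}/d\}^{-1}$, where $V>\rho_0$ has a law not depending on $z$. Thus $-(\log A_0)'$ is $\beta^\dagger$ times a weighted average of $(\rho_1e^f/d)/(V+\rho_1e^f/d)$. The same reasoning applies to $A_1$, and we obtain
$$-(\log A_0)'<\beta^\dagger\frac{\rho_1e^f}{\rho_0+\rho_1e^f},\qquad(\log A_1)'<\beta^\dagger\frac{\rho_0}{\rho_0+\rho_1e^f}.$$
Therefore $D'>\beta^\dagger-\beta^*$. If $\beta^\dagger\ge\beta^*$, then $D$ is strictly increasing. Hence $\beta^\dagger<\beta^*$. ∎

### S.6 Proof of Theorem 6

Under homogeneity, the first bound in (13) applies with $\theta=0$. It is attained by the construction in S.2, with every marginal uniform on the $nd$ observations. Since $\ell_{\mathcal C}(0)=0$, twice the log EL ratio is $2\ell_{\mathcal C}(\hat\theta^{\mathcal C})$.

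We may center $\mathbf t$, since this changes only the intercepts. Put $\kappa_{\mathcal I}=0$ and $v_k=\theta_k^\tau\mathbf q$. Let $\bar v$, $\bar a$ and $\bar\beta$ denote averages over $k$ with weights $\rho_k$. To second order at zero, for all three classes,
$$u_k\approx\bar v-v_k+\tfrac12\sum_r\rho_r(v_r-\bar v)^2,\qquad\Lambda_{\mathcal C}(x)\approx\bar x+\frac{\kappa_{\mathcal C}}{2d}\sum_l(x_l-\bar x)^2 .$$
The second expansion follows from Lemma 1(a).

The Hessian in $\theta$ of each summand of (3) is continuous and bounded by a constant times $\max_l\|\mathbf q(y_{kjl})\|^2$. Let $\bar{\mathbf t}_k$ be the mean of $\mathbf t$ in sample $k$, and put $K=\Sigma+\kappa_{\mathcal C}\Sigma_W$. For $\theta=\eta/\sqrt n$ with $\eta$ fixed, Taylor's formula and the law of large numbers give
$$\ell_{\mathcal C}(\theta)=\sum_kn_k\Big\{(\beta_k-\bar\beta)^\tau\bar{\mathbf t}_k-\tfrac12(a_k-\bar a)^2-\tfrac12(\beta_k-\bar\beta)^\tau K(\beta_k-\bar\beta)\Big\}+o_p(1).$$
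The linear term is bounded in probability, and the quadratic form is negative definite in $\eta$. By concavity, the maximizer in $\eta$ and the maximum differ by $o_p(1)$ from those of the approximation (Hjort and Pollard, 1993). With $\bar{\mathbf t}=\sum_k\rho_k\bar{\mathbf t}_k$, this yields
$$\hat\beta_r^{\mathcal C}=K^{-1}(\bar{\mathbf t}_r-\bar{\mathbf t}_0)+o_p(n^{-1/2}),$$
$$2\ell_{\mathcal C}(\hat\theta^{\mathcal C})=\sum_kn_k(\bar{\mathbf t}_k-\bar{\mathbf t})^\tau K^{-1}(\bar{\mathbf t}_k-\bar{\mathbf t})+o_p(1).$$
Comparing the first formula with its version for $\mathcal I$ proves (8). The vectors $\sqrt{n_k}\,\bar{\mathbf t}_k$ are independent and asymptotically $N(0,\Sigma_B)$, which gives the stated limit law. The eigenvalues lie in $[0,1]$ because $0\le\Sigma_B\le\Sigma\le K$. ∎

### S.7 Proof of Theorem 7

Conditions C1–C4 hold. Let $\xi$ be the common quantile, and put $z=\Phi^{-1}(\alpha)<0$. Then $G_k(y)=\Phi\{z+(y-\xi)/\sigma_k\}$, so $G_1>G_0$ on $(-\infty,\xi)$. By (9), also $G_1^\infty>G_0^\infty$ there.

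The distribution $G_{1/2}$ is normal, and completing the square gives
$$G_{1/2}(\xi)=\Phi(\gamma z)>\alpha,\qquad\gamma=\frac{\sigma_0+\sigma_1}{\{2(\sigma_0^2+\sigma_1^2)\}^{1/2}}<1 .$$
Hence $G_0^\infty(\xi)>\alpha$, and the $\alpha$-quantile $\xi_0^\infty$ of $G_0^\infty$ lies below $\xi$. It follows that $G_1^\infty(\xi_0^\infty)>\alpha$. The $\alpha$-quantile of $G_1^\infty$ is therefore strictly smaller than $\xi_0^\infty$.

All the $G_r^\dagger$ and $G_r^\infty$ have positive densities. By Theorem 4, the $\alpha$-quantiles of $G_0^\dagger$ and $G_1^\dagger$ are in the same strict order for all large $d$. By Theorem 3, $\hat\xi_0$ and $\hat\xi_1$ converge in probability to these quantiles. ∎
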